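# Lower Bounds on the Step Size of the Forward–Backward–Forward Method for Quasi-Variational Inequalities with a Delayed Moving Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a quasi-variational inequality with a $\mu$-strongly monotone, $L$-Lipschitz operator and a constraint set translated by an $l$-Lipschitz map. The estimates of Mijajlović, Zajmović and Jaćimović for the forward–backward–forward method give convergence only for step sizes $\alpha>l/\mu$. For $l\le\mu/(20L)$ and $\alpha\le 1/(2L)$, we lower this bound to $l^2/(2\mu)$ for the algorithm and $l^2/(4\mu)$ for the dynamical system, up to a factor $1+O(lL/\mu)$. Above these values, the methods converge even if the set is evaluated with arbitrary bounded delays. Both constants are optimal: below them, the undelayed error can increase, and bounded delays can destroy convergence. When $lL/\mu$ and $\alpha\mu/l^2$ are smaller than an absolute constant, we also show that the largest delay tolerated by the algorithm is $\min\{l^{-2},\sqrt{\mu/\alpha}/(lL)\}$, up to absolute constant factors.

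**Keywords:** quasi-variational inequalities; forward–backward–forward method; moving set; delay; lower bound

**MSC:** 47J20; 49J40; 65K15; 90C33

## 1. Introduction

A variational inequality (VI) describes an equilibrium of an operator $F$ on a fixed closed convex subset of a Euclidean space $E$ [1]. In a quasi-variational inequality (QVI), the set depends on the unknown. One seeks $x^*\in C(x^*)$ such that
$$\langle F(x^*),z-x^*\rangle\ge0,\quad\forall z\in C(x^*).\tag{1}$$
We study the moving set case $C(x)=c(x)+C_0$, where $F$ is $\mu$-strongly monotone and $L$-Lipschitz and $c$ is $l$-Lipschitz. There is a unique solution if $l<\mu/L$ [2], and this condition is sharp [3].

Tseng's forward–backward–forward (FBF) method [4] and its continuous and relaxed versions [5] use one projection per step. Mijajlović, Zajmović and Jaćimović [6] carried the method over to (1), with estimates
$$\|x(t)-x^*\|\le e^{A_1t}\|x_0-x^*\|,\qquad\|x_{n+1}-x^*\|^2\le A_2\|x_n-x^*\|^2.\tag{2}$$
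Their constants satisfy $A_1<0$ and $A_2<1$ only if the step size $\alpha$ exceeds $l/\mu$. Similarly, the classical contraction condition $l+\sqrt{1-2\alpha\mu+\alpha^2L^2}<1$ [7], which also underlies Altangerel's analysis of FBF [8], forces $\alpha>l/(2\mu)$. Adly, Cojocaru and Le [9] avoid this condition with different schemes, which invert $I-c$ in every iteration.

For a VI, no step is too small, so it is natural to ask how much of this restriction is real. The convergence argument of [6] uses $c$ only through the bound $\|c(x_n)-c(x^*)\|\le l\|x_n-x^*\|$. Such arguments also apply if the set is evaluated at an earlier iterate, as happens when players learn each other's decisions late. We determine the restriction both for estimates of the form (2) and for convergence under such delays.

Let $h\in(0,1]$ be the relaxation parameter, and let $h=0$ stand for the dynamical system. Let $\alpha_*$ be the infimum of the step sizes that give convergence for all problems with constants $\mu,L,l$ and all bounded delays. For $l\le\mu/(20L)$, Theorems 1, 2 and 4 give
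$$(1-4l)\,\frac{l^2}{2(2-h)\mu}\ \le\ \alpha_*\ \le\ \Big(1+\frac{6lL}{\mu}\Big)\frac{l^2}{2(2-h)\mu}.\tag{3}$$
The same bounds hold, without delay, for the infimum of the step sizes that admit a contractive estimate (2).

Well below $\alpha_*$, convergence depends on the length of the delay. Put
$$\tau_0=\min\Big\{\frac1{l^2},\ \frac{\sqrt{\mu/\alpha}}{lL}\Big\}.\tag{4}$$
For an absolute constant $\eta>0$, suppose that $h=1$, $l\le\eta\mu/L$ and $\alpha\le\eta l^2/\mu$. Then delays up to $\eta\tau_0$ are harmless (Theorem 3), whereas delays up to $401\tau_0$ can destroy convergence in dimension at most three (Theorem 5).

This reverses the usual rule for asynchronous methods on a fixed set, where delays in the operator are compensated by a smaller step [10–12]. To our knowledge, thresholds for delays in a moving set have not been determined before. Our examples use the familiar zigzag of alternating projections between nearly parallel hyperplanes [13]. Here the delay generates the zigzag, which drives the iterates away from the solution.

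### Outline of the Paper

Section 2 proves the basic inequality. Sections 3 and 4 give convergence results for the dynamical system and the algorithm. Section 5 constructs the examples showing that these results are sharp. Section 6 lists what remains open.

## 2. Preliminaries

We write $\mathcal P_C$ for the Euclidean projection onto a closed convex set $C$. Recall that $y=\mathcal P_C(v)$ if and only if $y\in C$ and $\langle v-y,p-y\rangle\le0$ for all $p\in C$.

**Assumption 1.** *$F:E\to E$ is $L$-Lipschitz and $\mu$-strongly monotone, with $0<\mu\le L$.*

**Assumption 2.** *$C(x)=c(x)+C_0$, where $C_0$ is closed and convex with non-empty interior, and $c$ is $l$-Lipschitz with $0<l<\mu/L$.*

We do not use Corollary 1 of [6], which holds for gradients but fails for general operators such as rotations.

Throughout, $a=\alpha\mu$. In the proofs we translate the variables and $C_0$ so that $x^*=0$ and $c(0)=0$. Then $0\in C_0$, and $\varphi(p)=\alpha\langle F(0),p\rangle$ is non-negative on $C_0$. Put $G=F-F(0)$. For $x,x'\in E$, define
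$$y=\mathcal P_{C(x')}(x-\alpha F(x)),\qquad u=x-y,\qquad d=d(x,x')=u-\alpha(F(x)-F(y)),$$
$$z=y-c(x')\in C_0,\qquad g=u-\alpha G(x).$$
The characterization of the projection becomes
$$\langle g,z-p\rangle\ge\varphi(z)-\varphi(p),\quad\forall p\in C_0.\tag{5}$$

**Lemma 1.** *Let Assumptions 1 and 2 hold, $0<\alpha\le1/(2L)$, $h\in[0,1]$ and $B=(2-h)(1-\alpha L)$. For $p\in C_0$, $\bar c\in E$ and $P=p+\bar c$,*
$$\begin{aligned}h\|d\|^2-2\langle d,x-P\rangle\le{}&-B\|u\|^2-2(\varphi(z)-\varphi(p))\\&+2(\|u\|+\alpha L\|x\|)\,\|c(x')-\bar c\|-2\alpha\langle G(y),y-P\rangle.\end{aligned}$$

**Proof.** Since $\|d-u\|\le\alpha L\|u\|$,
$$2\langle d,u\rangle-h\|d\|^2=h(\|u\|^2-\|d-u\|^2)+2(1-h)\langle d,u\rangle\ge B\|u\|^2.$$
It remains to bound $\langle d,y-P\rangle$ from below. Write $d=g+\alpha G(y)$ and $y-P=(z-p)+(c(x')-\bar c)$, and use (5) together with $\|g\|\le\|u\|+\alpha L\|x\|$. $\square$

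Define
$$\gamma_h=2\alpha(\mu-lL)-\frac{(l+2\alpha\mu)^2}{(2-h)(1-\alpha L)+2\alpha\mu}.$$

**Corollary 1.** *In the setting of Lemma 1, with $R=\max\{\|x\|,\|x'\|\}$,*
$$h\|d\|^2-2\langle d,x\rangle\le-2a\|x\|^2+(2a-\gamma_h)R^2.\tag{6}$$
*Moreover, $\gamma_h>0$ whenever*
$$l\le\frac{\mu}{20L},\qquad\Big(1+\frac{6lL}\mu\Big)\frac{l^2}{2(2-h)\mu}\le\alpha\le\frac1{2L}.\tag{7}$$

**Proof.** Take $p=\bar c=0$ and use $\langle G(y),y\rangle\ge\mu(\|x\|-\|u\|)^2$. The left side of (6) is then at most
$$-2a\|x\|^2+2\alpha lLR^2+2(l+2a)R\|u\|-(B+2a)\|u\|^2.$$
Maximizing over $\|u\|$ gives (6).

Next, let $\lambda=lL/\mu\le1/20$. Since $2a\lambda\le l\le\lambda$,
$$(B+2a)\gamma_h=2a\big((1-\lambda)B-2a\lambda-2l\big)-l^2\ge2(2-h)a(1-\alpha L-4\lambda)-l^2.$$
The last expression is concave in $\alpha$. At the left endpoint in (7), it is positive because $\alpha L\le\lambda/25$ and $(1+6\lambda)(1-4.04\lambda)>1$. At the right endpoint, it is at least $0.3\mu/L-l^2>0$. $\square$

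## 3. A Dynamical System with a Delayed Moving Set

Let $\pi$ be measurable with $0\le\pi(t)\le t$, and consider
$$\begin{aligned}y(t)&=\mathcal P_{C(x(\pi(t)))}\big(x(t)-\alpha F(x(t))\big),\\\dot x(t)+x(t)&=y(t)+\alpha\big(F(x(t))-F(y(t))\big),\qquad x(0)=x_0.\end{aligned}\tag{8}$$
The delay is $t-\pi(t)$, and $\pi(t)=t$ gives the system of [6]. System (8) reads $\dot x(t)=-d(x(t),x(\pi(t)))$. Since $d$ is Lipschitz, Picard iteration gives a unique locally absolutely continuous solution.

**Theorem 1.** *Let Assumptions 1 and 2 hold, $0<\alpha\le1/(2L)$ and $\gamma_0>0$. If $\pi(t)\to\infty$, then $x(t)\to x^*$. If $\pi(t)=t$, then $\|x(t)-x^*\|\le e^{-\gamma_0t/2}\|x_0-x^*\|$.*

**Proof.** We use Halanay's argument [14]. Put $V=\|x\|^2$ and $\varrho=1-\gamma_0/(2a)\in(0,1)$. By (6), almost everywhere,
$$\dot V(t)\le-2aV(t)+2a\varrho\max\{V(t),V(\pi(t))\}.$$
This gives the last claim. In general, for $t\ge s$,
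$$V(t)\le e^{-2a(t-s)}V(s)+\big(1-e^{-2a(t-s)}\big)\varrho\sup_{s\le r\le t}\max\{V(r),V(\pi(r))\}.$$
Taking $s=0$ and a maximum point $t$ of $V$ on a bounded interval $[0,t_1]$ shows that $V\le V(0)$. Letting $t\to\infty$ and then $s\to\infty$ gives $\limsup V\le\varrho\limsup V$. Hence $V(t)\to0$. $\square$

## 4. A Forward–Backward–Forward Algorithm with a Delayed Moving Set

Explicit discretization of (8) leads to the following scheme.

**Algorithm 1.** Relaxed FBF algorithm with delay.

- **Initialization:** Choose $x_0\in E$ and $\alpha>0$. Set $n=0$.
- **Step 1:** For an index $\pi(n)\in\{0,\dots,n\}$, compute $y_n=\mathcal P_{C(x_{\pi(n)})}(x_n-\alpha F(x_n))$.
- **Step 2:** Set $x_{n+1}=(1-h_n)x_n+h_n\big(y_n+\alpha(F(x_n)-F(y_n))\big)$. Increase $n$ and return to Step 1.

The iteration of [6] has $\pi(n)=n$ and $h_n=1$. Convergence for other sequences $(h_n)$ is posed as a question in Remark 2 of [6].

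Since $x_{n+1}=x_n-h_nd(x_n,x_{\pi(n)})$, the left side in Lemma 1, with $h=h_n$, equals $(\|x_{n+1}-P\|^2-\|x_n-P\|^2)/h_n$. Suppose that $\alpha\le1/(2L)$, $0<h_n\le h\le1$ and $\gamma_h>0$. Put $V_n=\|x_n\|^2$ and $\varrho=1-\gamma_h/(2a)$. As $\gamma_{h_n}\ge\gamma_h$, inequality (6) yields
$$V_{n+1}\le(1-2ah_n)V_n+2ah_n\varrho\max\{V_n,V_{\pi(n)}\},\qquad2ah_n\le1.$$
Thus $V_n\le V_0$. If $\sum h_n=\infty$ and $\pi(n)\to\infty$, then $\limsup V_n\le\varrho\limsup V_n$, so $V_n\to0$. If $h_n\equiv h$, then $V_{n+1}\le(1-h\gamma_h)\max\{V_n,V_{\pi(n)}\}$, and induction gives a rate. We have proved the following.

**Theorem 2.** *Let Assumptions 1 and 2 hold, $0<\alpha\le1/(2L)$, $0<h_n\le h\le1$ and $\gamma_h>0$. If $\sum h_n=\infty$ and $\pi(n)\to\infty$, then $x_n\to x^*$. If $h_n\equiv h$ and $n-\pi(n)\le\tau$ for all $n$, then*
$$\|x_n-x^*\|^2\le(1-h\gamma_h)^{n/(\tau+1)}\|x_0-x^*\|^2.$$

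For smaller steps, convergence persists as long as the delay is short compared with the quantity $\tau_0$ in (4).

**Theorem 3.** *There is an absolute constant $\eta>0$ with the following property. Let Assumptions 1 and 2 hold, $l\le\eta\mu/L$, $0<\alpha\le l^2/\mu$ and $h_n\equiv h\in(0,1]$. If $n-\pi(n)\le\eta\tau_0/h$ for all $n$, then $x_n\to x^*$ R-linearly.*

**Proof.** Below, $K$ denotes absolute constants independent of $\eta$, and $\eta$ is sufficiently small. Put $N=\lceil\eta\tau_0/h\rceil$ and $T=hN$. Since $\eta\tau_0\ge\eta\mu/(Ll^2)\ge1/\eta$, we have $16\le T\le2\eta\tau_0$. Consequently,
$$l^2T\le2\eta,\qquad l^2T^2\alpha L^2\le4\eta^2\mu,\qquad\alpha L^2\le\eta^2\mu.\tag{9}$$
Write $u_n,z_n,g_n$ for the quantities of Section 2 at $(x_n,x_{\pi(n)})$, and set
$$I_k=\{kN,\dots,(k+1)N-1\},\qquad\mathcal E_n=2\varphi(z_n)+\tfrac14\|u_n\|^2,\qquad e_k=\min_{n\in I_k}\mathcal E_n\ge0.$$
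For $k\ge2$, let $R_k$ be the largest norm in the set $\mathcal X_k=\{x_n:(k-2)N\le n\le(k+1)N\}$, and let $D_k$ be its diameter. Put $b_k=2\alpha LR_k$.

Let $n\in I_{k-1}\cup I_k$, so that $x_n,x_{\pi(n)}\in\mathcal X_k$. By (5),
$$\|z_n\|^2+2\varphi(z_n)\le\|z_n+g_n\|^2\le(1+l+\alpha L)^2R_k^2.$$
Hence $\|y_n\|\le2R_k$ and $\mathcal E_n\le5R_k^2$. If $\bar c\in c(\mathcal X_k)$, then $\|c(x_{\pi(n)})-\bar c\|\le lD_k$. Lemma 1, with $B\ge1/2$ and Young's inequality, gives
$$\begin{aligned}\frac{\|x_{n+1}-P\|^2-\|x_n-P\|^2}h\le{}&-\tfrac38\|u_n\|^2-2(\varphi(z_n)-\varphi(p))\\&+9l^2D_k^2+b_k^2-2\alpha\langle G(y_n),y_n-P\rangle.\end{aligned}\tag{10}$$

*Estimate of the diameters.* Choose $m\in I_{k-1}$ with $\mathcal E_m=e_{k-1}$. Take $p=z_m$ and $\bar c=c(x_{\pi(m)})$, so that $P=y_m$. The last term of (10) is at most
$$2b_k(\|u_n\|+D_k+\|u_m\|)\le\tfrac18\|u_n\|^2+\tfrac18\|u_m\|^2+16b_k^2+2b_kD_k.$$
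The right side of (10) is therefore at most $\mathcal E_m-\mathcal E_n-\frac18\|u_m\|^2+\delta_k/(2T)$, where
$$\delta_k=2T(9l^2D_k^2+17b_k^2+2b_kD_k).$$
Summing from $m$, we obtain, for $kN\le n\le(k+1)N$,
$$\|x_n-y_m\|^2\le\Big(1-\frac{h(n-m)}8\Big)\|u_m\|^2+h(n-kN)(e_{k-1}-e_k)+\delta_k.$$
At $n=(k+1)N$, this gives $\|u_m\|^2\le\Delta_k:=T(e_{k-1}-e_k)+\delta_k$. It follows that $\|x_n-y_m\|^2\le2\Delta_k+\delta_k$ on the whole range.

Thus the diameter $\rho_k$ of $\{x_{kN},\dots,x_{(k+1)N}\}$ satisfies $\rho_k^2\le8T(e_{k-1}-e_k)+12\delta_k$. Also, $D_k\le\rho_{k-2}+\rho_{k-1}+\rho_k$. Summing over any finite range $j\le k\le j'$ with $j\ge2$ gives
$$\sum D_k^2\le KTR_j^2+108\sum\delta_k.$$
By (9), $108\delta_k\le\frac12D_k^2+KT^2b_k^2$. Hence
$$\sum D_k^2\le KTR_j^2+K(\alpha LT)^2\sum R_k^2.\tag{11}$$

*Estimate of the norms.* Now take $p=0$ and $P=\bar c=c(x_{kN})$ in (10). The last term is at most $-2a\|y_n\|^2+2lb_kR_k$, and
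$$2a\|y_n\|^2+\tfrac38\|u_n\|^2\ge a\|x_n\|^2\ge\tfrac a2R_k^2-aD_k^2.$$
Summing over $I_k$, and using $a\le l^2$ and $\|P\|\le lR_k$, we get
$$\|x_{(k+1)N}\|^2-\|x_{kN}\|^2\le2lR_kD_k+T\big(-\tfrac a2R_k^2+10l^2D_k^2+b_k^2+2lb_kR_k\big).$$
Here $b_k^2+2lb_kR_k\le4(\eta^2+\eta)aR_k^2$ and $2lR_kD_k\le\frac{aT}8R_k^2+\frac{8l^2}{aT}D_k^2$. Therefore,
$$\|x_{(k+1)N}\|^2-\|x_{kN}\|^2\le-\frac{aT}4R_k^2+WD_k^2,\qquad W=\frac{8l^2}{aT}+10l^2T.\tag{12}$$
By (9) and $l\le\eta\mu/L$, we have $W(\alpha LT)^2\le48\eta^2aT$. Summing (12) and inserting (11) yields
$$S_j:=\sum_{k\ge j}R_k^2\le MR_j^2,$$
with $M$ independent of $j$. Thus $S_{j+1}\le(1-1/M)S_j$, which proves the claim. $\square$

## 5. Examples

### 5.1. The Critical Step Size

**Theorem 4.** *Let $0<\mu\le L$, $0<l<\min\{1/4,\mu/L\}$, $h\in[0,1]$ and*
$$0<\alpha\le(1-4l)\frac{l^2}{2(2-h)\mu}.\tag{13}$$
*There is a QVI satisfying Assumptions 1 and 2, with $F(x)=\mu x$ and $C_0$ a polyhedral cone, on which Algorithm 1 with $h_n\equiv h$ fails to converge for some starting point and some bounded delays. For $h=0$, the same holds for system (8).*

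**Proof.** We first prescribe a periodic sequence of translations. We arrange that the resulting orbit has at least as many well-separated points as there are distinct translations. This allows us to realize every translation as the value of an $l$-Lipschitz map at an earlier iterate.

Let $h>0$, $\theta=h(1-a)$ and $q=1-\theta a$. If the set at step $n$ is $v_n+C_0$, then
$$x_{n+1}=x_n+\theta\big(\mathcal P_{v_n+C_0}((1-a)x_n)-x_n\big).\tag{14}$$
This map is a $q$-contraction in $x_n$. If $C_0$ is a cone and $(v_n)$ is periodic with $\|v_n\|=l$, then (14) has a unique periodic orbit $(\bar x_n)$, and $\|\bar x_n\|\le l/a$.

*Step 1: The cone and the translations.* Put $k=\lceil1/(2\sqrt a)\rceil$ and $\varepsilon=\sqrt{(1-h)ka}$. Let $m\ge2$ be large and let $p\ge km$ be prime. The space consists of $kp$ blocks $(\xi,w)\in\mathbb R\times\mathbb R^m$, indexed by $\{0,\dots,k-1\}\times\mathbb Z_p$. Let $C_0$ be the product of the cones
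$$\{(\xi,w):w_j+\varepsilon\xi\ge0,\ j=1,\dots,m\}.$$

One period consists of $p^2$ phases, indexed by $(s,t)\in\mathbb Z_p^2$. Phase $(s,t)$ uses the $k$ blocks $(r,s+tr)$, so two different phases share at most one block. The phase has $km$ steps. For $j=1,\dots,m$ in turn, it runs through $r=0,\dots,k-1$, and $v_n$ is $l$ times the unit vector of coordinate $w_j$ in block $(r,s+tr)$. There are $kmp\le p^2$ distinct translations, and the period is $N=kmp^2$.

Order the phases cyclically by increasing $s$ by one each time, and increasing $t$ by one whenever $s$ returns to zero. Then $s+tr$ changes by $1$ or $1+r$, both non-zero modulo $p$. Consecutive phases therefore use disjoint blocks.

*Step 2: The orbit.* Suppose that the state has non-negative coordinates. Then (14) multiplies every untranslated block by $q$. In the translated block only the $j$th constraint can be violated, and projecting onto its half-space preserves the other constraints. The update is
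$$(\xi,w)\mapsto q(\xi,w)+\theta\nu(\varepsilon,\mathbf e_j),\qquad\nu=\frac{\big(l-(1-a)(w_j+\varepsilon\xi)\big)_+}{1+\varepsilon^2}.$$
In particular, the periodic orbit has non-negative coordinates.

Consider a block that starts its phase at zero. Each $w_j$ is zero until its own update. The values of $\xi$ just before successive updates obey
$$\xi\mapsto q^k\xi+q^{k-1}\theta\varepsilon\,\frac{(l-(1-a)\varepsilon\xi)_+}{1+\varepsilon^2}.$$
This map has slopes in $[0,q^k]$. Hence $(\xi,\nu)$ tends to a limit $(\bar\xi,\bar\nu)$ with $\bar\xi=q^{k-1}\theta\varepsilon\bar\nu/(1-q^k)$. Since $k\theta aq^{k-1}\le1-q^k\le k\theta a$,
$$q^k\frac{\varepsilon\bar\nu}{ka}\le\bar\xi\le\frac{\varepsilon\bar\nu}{ka}.$$
The upper bound gives $\varepsilon\bar\xi\le(1-h)\bar\nu$, and so $\bar\nu\ge l/((2-h)(1+ka))$.

As the number of updates grows, the squared norm of the block just before an update tends to
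$$S=\bar\xi^2+\frac{\theta^2\bar\nu^2q^{2k-2}}{1-q^{2k}}\ge q^{2k}\bar\nu^2\,\frac{2(1-h)+\theta}{2ka}\ge\frac{l^2(1-a)^{2k+1}}{2(2-h)ka(1+ka)^2}.$$
By (13) and the choice of $k$,
$$(k-1)S\ge\frac{1-1/k-(4k+1)a}{1-4l}\ge\frac{1-4\sqrt a-5a}{1-4l}>1.\tag{15}$$
The last inequality uses $a\le l^2/2$ and $l<1/4$.

Let $X_{s,t}$ be the point of the periodic orbit at the end of phase $(s,t)$. A block that has been idle for a whole phase has norm at most $q^{km}l/a$. This applies to the used blocks at the start of a phase, and to the unused blocks at its end. The block maps are contractions, and the norm of a block decreases between its updates.

Thus, as $m\to\infty$ and uniformly in $p$, each used block of $X_{s,t}$ has squared norm at least $S-o(1)$, and each unused block has norm $o(1)$. Of two different phases, each uses at least $k-1$ blocks that the other does not. By (15), for large $m$,
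$$\|X_{s,t}\|\ge1+\delta,\qquad\|X_{s,t}-X_{s',t'}\|\ge\sqrt2+2\delta\quad\text{for }(s,t)\ne(s',t'),\tag{16}$$
where $\delta>0$ depends only on $a$ and $l$.

*Step 3: The map $c$ and the delays.* Append one unconstrained coordinate. For any $\Xi>0$, the sequence $x_n=(\bar x_n,q^n\Xi)$ solves (14). Define $c$ partially as follows:

- $c(0)=0$.
- On each of the $p^2$ closed balls of radius $\delta$ about the points $(X_{s,t},0)$, $c$ is constant and equal to one of the translations. Every translation is assigned to at least one ball.
- $c(x_n)=v_n$ for $0\le n<N$.

Choose $\Xi$ so large that $x_0,\dots,x_{N-1}$ are at distance at least $2$ from each other, from the balls, and from $0$. The translations have norm $l$ and mutual distances at most $\sqrt2\,l$. By (16), $c$ is $l$-Lipschitz on its domain.

By Kirszbraun's theorem [15], a Lipschitz map from a subset of $E$ into $E$ extends to $E$ with the same constant. The resulting QVI satisfies Assumptions 1 and 2, with $x^*=0$.

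Let $\pi(n)$ be the largest $j\le n$ with $c(x_j)=v_n$. It exists, since $j=n\bmod N$ qualifies. Once $q^n\Xi\le\delta$, every ball is visited in any $N$ consecutive steps, so the delays are bounded. Therefore $(x_n)$ is generated by Algorithm 1, and it approaches a non-constant periodic orbit.

*Step 4: The dynamical system.* If (13) holds for $h=0$, then it holds for every $h\in(0,1]$. Perform Steps 1 and 2 with a small $h>0$, and use the translation $v_n$ in (8) during $[nh,(n+1)h)$.

The resulting flow contracts at rate $a(1-a)$ and has a periodic solution of norm at most $l/a$. Its vector field is $2$-Lipschitz in $x$ and has norm at most $3l/a$ along this solution. Formula (14) is its Euler step, with local error at most $3lh^2/a$. At the grid points, the two periodic orbits therefore differ by at most
$$\frac{3lh^2}{a(1-q)}=\frac{3lh}{a^2(1-a)}.$$
This bound does not depend on $m$ or $p$. For small $h$, (16) thus holds for the flow with $\delta/2$ in place of $\delta$. Apply Step 3 to the points $x(nh)$, whose last coordinate decays by the factor $e^{-a(1-a)h}$ per step. During $[nh,(n+1)h)$, evaluate the set at time $h\pi(n)$. $\square$

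**Remark 1.** Under the hypotheses of Theorem 4, contractive estimates (2) fail even without delay. In the plane, take $F(x)=\mu x$, $\nu=l/(2-h)$, and unit vectors $x_0,e$ with $\langle e,x_0\rangle=(1-h)\nu/(1-a)$. Let $C_0=\{z:\langle e,z\rangle\ge0\}$ and $c(x)=l\langle x,x_0\rangle e$. Then $d(x_0,x_0)=(1-a)(ax_0-\nu e)$, and
$$h\|d\|^2-2\langle d,x_0\rangle\ge(1-a)\Big(\frac{(1-a)l^2}{2-h}-2a\Big)>0.$$
Hence the distance to $x^*=0$ initially increases.

### 5.2. The Critical Delay

**Theorem 5.** *Consider Algorithm 1 with $h_n\equiv1$.*

*(a) Let $0<l\le1/10$, and take in $\mathbb R^2$*
$$F(x)=\mu x,\qquad C_0=\{(\zeta,w):|w|\le l\zeta/5\},\qquad c(\zeta,w)=(0,l\zeta),\qquad x_0=(0,1).$$
*Let $\pi(n)=n$ for odd $n$, and $\pi(n)=\max\{n-\lceil30/l^2\rceil,0\}$ for even $n$. For every $0<\alpha\le l^2/(100\mu)$,*
$$\|x_n-x^*\|\ge\frac l6\Big(1+\frac{l^2}{20}\Big)^{n-1},\qquad n\ge1.$$

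*(b) There is an absolute constant $\eta>0$ with the following property. Let $0<\mu\le L$, $0<l\le\eta\mu/L$ and $0<\alpha\le\eta l^2/\mu$. Then there is a QVI in dimension at most three, satisfying Assumptions 1 and 2 with linear $F$ and $c$, on which the algorithm fails to converge for some starting point and some delays not exceeding $401\tau_0$.*

**Proof.** Both examples have a common form. Write $x=(\zeta,w)\in\mathbb C\times\mathbb R$ and $A=a+i\omega$, and let
$$\alpha F(x)=(A\zeta,aw),\qquad C_0=\{|w|\le\varepsilon(r+\operatorname{Re}\zeta)\},\qquad c(x_{\pi(n)})=(0,\sigma_n).$$
Put $H_n=\varepsilon\big(r+\operatorname{Re}((1-A)\zeta_n)\big)$ and $t_n=\sigma_n-(1-a)w_n$. As long as $H_n\ge0$, the projection adds the vector $(\varepsilon|\nu_n|,\nu_n)$, where
$$(1+\varepsilon^2)\nu_n=\operatorname{sgn}(t_n)(|t_n|-H_n)_+.$$
Hence
$$\zeta_{n+1}=(1-A+A^2)\zeta_n+(1-A)\varepsilon|\nu_n|,\qquad w_{n+1}=(1-a+a^2)w_n+(1-a)\nu_n.\tag{17}$$
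Since $\nu_n$ lies between $0$ and $t_n$, the number $w_{n+1}$ is a convex combination of $w_n$, $\sigma_n$ and $0$. Thus
$$|w_{n+1}|\le\max\{|w_n|,|\sigma_n|\}.\tag{18}$$

Let $\beta_n=(\varepsilon^2+2a)|\nu_{n-1}|+a|w_{n-1}|$. From (17) and $|t_{n-1}-(1+\varepsilon^2)\nu_{n-1}|\le H_{n-1}$, we obtain $|t_n-(\sigma_n-\sigma_{n-1})|\le H_{n-1}+\beta_n$. Consequently,
$$(1+\varepsilon^2)|\nu_n|\ge|\sigma_n-\sigma_{n-1}|-H_{n-1}-H_n-\beta_n,\tag{19}$$
$$|\nu_n|\le|\sigma_n-\sigma_{n-1}|+|H_n-H_{n-1}|+\beta_n.\tag{20}$$

*Part (a).* Here $\omega=r=0$, $\varepsilon=l/5$, $\zeta$ is real and $x^*=0$. The first step gives $\zeta_1\ge0.199l$ and $0\le w_1\le a+\varepsilon^2\le0.26l\zeta_1$. We prove by induction that
$$(1+\varepsilon^2)|\nu_n|\ge0.34\,l\zeta_n,\qquad n\ge1.\tag{21}$$
By (17) and $a\le l^2/100$, this implies $\zeta_{n+1}\ge(1+l^2/20)\zeta_n$, as required.

For $n=1$, we have $t_1-H_1\ge(1-0.26-0.2)l\zeta_1$. Let $n\ge2$ and assume (21) for smaller indices. Then $\zeta_0,\dots,\zeta_n$ increase, so (18) gives $|w_{n-1}|\le l\zeta_{n-1}$ and $|\nu_{n-1}|\le2l\zeta_{n-1}$. Hence $\zeta_{n-1}\ge0.996\zeta_n$ and $\beta_n\le0.002l\zeta_n$.

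Of $\sigma_{n-1}$ and $\sigma_n$, the one with odd index is at least $l\zeta_{n-1}$. The other is at most $l\zeta_n/4$, because $\zeta_0=0$ and $(1+l^2/20)^{30/l^2}>4$. Now (19) gives (21), since $0.996-0.25-0.4-0.002>0.34$.

*Part (b).* If $\tau_0=l^{-2}$, use part (a). Otherwise $\tau_0=\sqrt a/(l\alpha L)<l^{-2}$, which forces $L/\mu>\eta^{-1/2}$. Take
$$\omega=\frac{\alpha L}2,\qquad\tau=\lceil400\tau_0\rceil,\qquad J=l\omega\tau,\qquad\varepsilon=\frac J{100},\qquad r=3,$$
together with $c(\zeta,w)=(0,l\operatorname{Im}\zeta)$ and $x_0=(-1,0)$. Assumptions 1 and 2 hold, $x^*=0$, and $200\sqrt a\le J\le201\sqrt a$.

Below, $o(\cdot)$ refers to $\eta\to0$, uniformly in the other parameters and in $n$. The quantities
$$\omega,\qquad a/\omega,\qquad\omega^2/a,\qquad l\omega/a,\qquad\omega\tau=J/l,\qquad1/\tau$$
are all $o(1)$. Let $\Sigma$ be the sector $|\arg\zeta|\le1/2$. Set $\pi(n)=n-\tau$ if $n\ge\tau$ is even, $\zeta_n\in\Sigma$ and $|\zeta_n|\le3/2$. Otherwise, set $\pi(n)=n$.

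We first show by induction that
$$|\zeta_n|\le\tfrac32+6\omega,\qquad|w_n|\le2l,\qquad|\nu_n|\le4J.\tag{22}$$
This holds for $n=0$, where $\nu_0=0$. As long as it holds, $0\le H_n\le5\varepsilon$, and (17) gives
$$\zeta_{n+1}=(1-i\omega)\zeta_n+o(\omega),\qquad|\zeta_{n+1}-\zeta_n|\le3\omega.\tag{23}$$
Also, $\beta_{n+1}+|H_{n+1}-H_n|=o(l\omega)$.

If steps $n-1$ and $n$ are both undelayed, then (20) gives $|\nu_n|\le4l\omega$, so $\varepsilon|\nu_n|=o(a)$. Since $|1-A+A^2|=1-a+o(a)$, in this case, and also for $n=0$,
$$|\zeta_{n+1}|=(1-a)|\zeta_n|+o(a).\tag{24}$$
This case occurs whenever $|\zeta_n|>3/2+3\omega$, so the first bound in (22) persists. The second persists by (18). The third persists by (20), as $|\sigma_{n+1}-\sigma_n|\le3l\omega(\tau+1)$.

It remains to bound $|\zeta_n|$ from below. If $\zeta_n\ne0$ and $|\arg\zeta_n|\le1$, take the component of (17) along $(1-A+A^2)\zeta_n$. Since $\cos1>1/2$, this gives
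$$|\zeta_{n+1}|\ge|\zeta_n|-3a+\tfrac12\varepsilon|\nu_n|.\tag{25}$$

Let $M=\lceil8/\omega\rceil$. By (23), $|\zeta_n|$ changes by $o(1)$ in $M$ steps. Suppose that $1\le|\zeta_{n_0}|\le5/4$, and consider the next $M$ steps. At each of them either (24) or (25) applies, so the modulus loses at most $3a$ per step.

The argument decreases by $(1+o(1))\omega$ per step, and $8>2\pi+1$. The iterates therefore cross $\Sigma$ completely. This gives at least $0.9/\omega$ indices $n$ with $\zeta_{n-1},\zeta_n\in\Sigma$. All of them exceed $\tau+1$, since $\zeta_0=-1$ and $\omega\tau=o(1)$.

For such an $n$, exactly one of the steps $n-1$ and $n$ is delayed, so $|\pi(n)-\pi(n-1)|\ge\tau-1$. Moreover, $\operatorname{Re}\zeta_j\ge0.8$ for $n-\tau-1\le j\le n$. Thus (23) gives $|\sigma_n-\sigma_{n-1}|\ge0.7J$, and (19) gives $|\nu_n|\ge J/2$. Summing (24) and (25),
$$|\zeta_{n_0+M}|-|\zeta_{n_0}|\ge\frac{0.9}\omega\cdot\frac{J^2}{400}-3aM\ge\frac{(90-25)a}\omega>0.$$
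If instead $|\zeta_{n_0}|>5/4$, then $|\zeta_{n_0+M}|>1$. Hence $|\zeta_{jM}|\ge1$ for all $j$. The iterates keep rotating at distance at least $1-o(1)$ from the solution, so they do not converge. $\square$

## 6. Conclusions

For small $lL/\mu$, the step-size restriction of order $l/\mu$ in [6] can be reduced to $l^2/(2(2-h)\mu)$, up to the factors in (3). It cannot be reduced further if one requires either a contractive estimate or convergence under all bounded delays. Well below this step size, the largest safe delay for the unrelaxed algorithm has the order given in (4).

We have not determined the best constant in the delay threshold, or the thresholds when $l$ is close to $\mu/L$. Our examples also use specially chosen time-varying delays, and the corresponding questions for random delays are left open.
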